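# A Sharp Smoothness Threshold for the Inertial Hypothesis in the Inertial Tseng Method with Constant Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The convergence theorem of Husain et al. for their inertial Tseng method assumes that $\theta_m\|v_m-v_{m-1}\|/\xi_m\to0$, which is a condition on the iterates themselves. We ask when this condition is true for constant inertia. We take a constant step size, inertia below an explicit bound, and viscosity weights such as $\xi_m=(m+4)^{-p}$ with $0<p<1$. If the forward operator of the inclusion has a Lipschitz derivative near the limit, then the condition holds automatically in every real Hilbert space. For these weights, no weaker concave modulus of continuity of the derivative suffices. For each weaker modulus and each null sequence $\varepsilon_m$, we construct a problem in $\mathbb R^6$ whose iterates converge but whose steps exceed $\varepsilon_m\sqrt{\xi_m}$ on infinitely many blocks $N/2\le m\le N$. This matches a general mean-square upper bound. For $\xi_m=1/(m+4)$ and a contraction constant smaller than the inertia, we obtain the same threshold within the Hölder scale.

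**Keywords:** variational inequality problem; monotone inclusion problem; Tseng method; constant inertia; asymptotic regularity

**MSC:** 47H05; 47J22; 47J25; 65K15

## 1. Introduction

Throughout, $\mathcal H$ is a real Hilbert space and $\mathcal D\subset\mathcal H$ is nonempty, closed and convex. The variational inequality problem of Hartman and Stampacchia [1] asks for $g\in\mathcal D$ with $\langle\mathcal Tg,q-g\rangle\ge0$ for all $q\in\mathcal D$. The monotone inclusion problem asks for $g$ with $0\in(\mathcal P+\mathcal Q)g$. We write $\mathrm{VI}(\mathcal D,\mathcal T)$ and $\Gamma$ for the two solution sets and $\mathcal J$ for their intersection.

In 2000, Tseng [2] solved the inclusion for monotone Lipschitz $\mathcal P$ by adding a correction to the forward–backward step. In 2001, Alvarez and Attouch [3] added inertia to the proximal point method. Gibali and Thong [4] combined Tseng's step with the viscosity method of Moudafi [5], and Tan and Cho [6] gave an inertial version.

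In 2022, Husain, Tom, Khairoowala, Furkan and Khan [7] proposed the following method for finding a point of $\mathcal J$:

$$
\begin{cases}
w_m=v_m+\theta_m(v_m-v_{m-1}),\\
z_m=P_{\mathcal D}(I-\lambda_m\mathcal T)w_m,\\
y_m=(I+\lambda_m\mathcal Q)^{-1}(I-\lambda_m\mathcal P)z_m,\\
s_m=y_m-\lambda_m(\mathcal Py_m-\mathcal Pz_m),\\
v_{m+1}=\xi_m\psi(v_m)+(1-\xi_m)s_m .
\end{cases}\tag{1}
$$

Their theorem assumes

$$
\lim_{m\to\infty}\frac{\theta_m}{\xi_m}\|v_m-v_{m-1}\|=0. \tag{H}
$$

This hypothesis is usually enforced by reducing $\theta_m$ during the run. No such reduction is made in [7], and the experiment there keeps $\theta_m$ constant. In that case (H) becomes an assertion about the method, namely that its steps are $o(\xi_m)$.

For nonexpansive mappings without inertia, such estimates come from comparing consecutive iterates [8], and suitable weights give residuals of order $1/m$ [9,10]. This theory does not cover (1), because Tseng's step can be expansive even for $\mathcal Q=0$ [11]; see also [12]. The accelerated extragradient methods of [13,14] reach the order $1/m$ for a single equation, but they put the anchor inside the step. Constant inertia in Tseng's method was studied in [15], with weak convergence as the conclusion.

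The closest idea to ours is due to Golowich et al. [16]. In 2020, they used a Lipschitz derivative to control the growth of the residual in the extragradient method. In 2022, Gorbunov, Loizou and Gidel [11] showed that this smoothness is unnecessary there.

These works lead to the following problem:

> *For which operators $\mathcal P$ does method (1), with constant inertia, satisfy (H) by itself?*

We answer it for a constant step size, inertia below the bound (A2), and regular weights. A Lipschitz derivative near the limit is sufficient (Theorem 1). In contrast with [11], this assumption cannot be weakened (Theorem 2). Once it is relaxed, the steps can jump from $o(\xi_m)$ to almost $\sqrt{\xi_m}$, for one fixed problem in dimension six. Sharpness holds among all concave moduli when $\xi_m=(m+4)^{-p}$ with $p<1$, and among Hölder moduli when $p=1$.

## 2. Preliminaries

A mapping $\mathcal T$ is $\gamma$-inverse strongly monotone ($\gamma$-ism) if $\langle\mathcal Tx-\mathcal Ty,x-y\rangle\ge\gamma\|\mathcal Tx-\mathcal Ty\|^2$ for all $x,y$. Such mappings are $(1/\gamma)$-Lipschitz, and their class is closed under convex combinations and pointwise limits. Standard facts on monotone operators are taken from [17]. We assume the following.

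**(A1)** $\mathcal T:\mathcal H\to\mathcal H$ is $\gamma$-ism, $\mathcal P:\mathcal H\to\mathcal H$ is monotone and $L$-Lipschitz, $\mathcal Q$ is maximal monotone, $\psi$ is $\tau$-Lipschitz with $\tau\in[0,1)$, and $\mathcal J\neq\emptyset$.

**(A2)** $\lambda_m\equiv\lambda\in(0,\min\{2\gamma,1/L\})$ and $\theta_m\equiv\theta\in[0,1)$, where

$$
\frac{\theta(1+\theta)}{(1-\theta)^2}<\left(\frac{2\gamma}{2\gamma-\lambda}+\frac{1+\lambda^2L^2}{1-\lambda^2L^2}\right)^{-1}.
$$

**Remark 1.** We define $\mathcal T$ on all of $\mathcal H$ because $w_m$ may leave $\mathcal D$. A $\gamma$-ism mapping on $\mathcal D$ has such an extension, by the Kirszbraun–Valentine theorem applied to $I-2\gamma\mathcal T$. The step size rule of [7] is $\lambda_{m+1}=\min\{\lambda_m,\mu\|z_m-y_m\|/\|\mathcal Pz_m-\mathcal Py_m\|\}$ with $\mu\in(0,1)$. It gives a constant step whenever $\lambda_1\le\mu/L$. Note also that (A2) implies $\theta<\sqrt5-2$.

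Let $g^*$ be the unique fixed point of $P_{\mathcal J}\psi$, and put $e=\psi(g^*)-g^*$. Then $\langle e,q-g^*\rangle\le0$ for $q\in\mathcal J$. By (A2) we may fix positive numbers

$$
\nu_1<\frac{2\gamma-\lambda}{2\gamma},\qquad \nu_2<\frac{1-\lambda^2L^2}{1+\lambda^2L^2}\qquad\text{with}\qquad \nu:=\Big(\frac1{\nu_1}+\frac1{\nu_2}\Big)^{-1}>\frac{\theta(1+\theta)}{(1-\theta)^2}.
$$

The letters $c,C$ denote positive constants that may change from line to line. For $w\in\mathcal H$, let $z,y,s$ be given by the three middle lines of (1), and put $R(w)^2=\|w-z\|^2+\|z-y\|^2$. Primed letters refer to a second point $w'$.

**Lemma 1.** *Assume (A1) and (A2).*

*(i) For $q\in\Gamma$, we have $\|s-q\|^2+\nu_2\|s-z\|^2\le\|z-q\|^2-c\|z-y\|^2$.*

*(ii) For $q\in\mathcal J$, we have $\|s-q\|^2+\nu\|s-w\|^2\le\|w-q\|^2-cR(w)^2$.*

*(iii) If $\mathcal P$ has a Lipschitz Fréchet derivative near $g^*$, then for $w,w'$ near $g^*$,*

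$$
\|s-s'\|^2+\nu\|(s-s')-(w-w')\|^2\le\big(1+CR(w)^2\big)\|w-w'\|^2 .
$$

**Proof.** We use the inequality

$$
a\|x\|^2+b\|y\|^2\ge(1/a+1/b)^{-1}\|x+y\|^2\qquad(a,b>0).\tag{2}
$$

Inverse strong monotonicity of $\mathcal T$, firm nonexpansiveness of $P_{\mathcal D}$, and (2) with $a=(2\gamma-\lambda)/\lambda$ and $b=1$ give

$$
\|z-z'\|^2+\frac{2\gamma-\lambda}{2\gamma}\|(z-z')-(w-w')\|^2\le\|w-w'\|^2.\tag{3}
$$

Put $r=z-y$ and $h=\lambda(\mathcal Pz-\mathcal Py)$. Then $s=y+h$ and $z-s=r-h\in\lambda(\mathcal P+\mathcal Q)y$. Hence $\langle y-y',(r-r')-(h-h')\rangle\ge0$, and so

$$
\|s-s'\|^2\le\|z-z'\|^2-\|r-r'\|^2+\|h-h'\|^2.\tag{4}
$$

By the choice of $\nu_2$, any vectors $\hat r,\hat h$ with $\langle\hat r,\hat h\rangle\ge0$ and $\|\hat h\|\le\lambda L\|\hat r\|$ satisfy

$$
\|\hat h\|^2-\|\hat r\|^2+\nu_2\|\hat r-\hat h\|^2\le-c\|\hat r\|^2.\tag{5}
$$

Inequality (4) holds for arbitrary $z,z'$. Taking $z'=q\in\Gamma$, for which $r'=h'=0$, gives (i). Part (ii) follows from (i), (2) and (3).

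For (iii), write $h-h'=h_1+h_2$, where

$$
h_1=\lambda\int_0^1\big(\mathcal P'(z-tr)-\mathcal P'(z'-tr)\big)r\,dt,\qquad h_2=\lambda\big(\mathcal P(z'-r')-\mathcal P(z'-r)\big).
$$

All these points are near $g^*$, so $\|h_1\|\le C\|r\|\|z-z'\|$. The pair $(r-r',h_2)$ satisfies (5). Therefore

$$
\begin{aligned}
\|s-s'\|^2+\nu_2\|(s-s')-(z-z')\|^2-\|z-z'\|^2
&\le-c\|r-r'\|^2+C\|h_1\|\|r-r'\|+C\|h_1\|^2\\
&\le C\|r\|^2\|z-z'\|^2 .
\end{aligned}
$$

Combining this with (2) and (3) proves (iii). ∎

The next lemma adapts the energy of Alvarez and Attouch [3]. We shall apply it both to the iterates and to their differences.

**Lemma 2.** *Let $0<\beta<(1-\tau)/(1-\theta)$. There are a quadratic form $E(x,x^-)$ equivalent to $\|x\|^2+\|x^-\|^2$ and constants $c,C,\bar\xi>0$, depending only on $\theta,\nu,\tau,\beta$, with the following property. Suppose that $0\le\xi\le\bar\xi$, $\|f\|\le\tau\|x\|$, and*

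$$
w=x+\theta(x-x^-),\qquad x^+=\xi f+(1-\xi)s+k,\qquad \Delta=\|s\|^2+\nu\|s-w\|^2-\|w\|^2,
$$

*where $s,k\in\mathcal H$ are arbitrary. Then*

$$
E(x^+,x)\le(1-2\beta\xi)E(x,x^-)-c\|x-x^-\|^2+\Delta+2\langle k,x\rangle+C\|k\|^2 .
$$

**Proof.** Put $b_1=\theta(1+\theta)+\nu\theta(1-\theta)$ and $b_2=\nu(1-\theta)$, so that $b_1<b_2$. With $b=(b_1+b_2)/2$, $c_0=(b_2-b_1)/2$ and $d=x-x^-$, define

$$
E(x,x^-)=\|x\|^2-\theta\|x^-\|^2+b\|d\|^2=(1-\theta)\|x\|^2+2\theta\langle x,d\rangle+(b-\theta)\|d\|^2 .
$$

This form is positive definite because $b(1-\theta)>b_1(1-\theta)\ge\theta$. We have

$$
\|w\|^2=(1+\theta)\|x\|^2-\theta\|x^-\|^2+\theta(1+\theta)\|d\|^2,\qquad
\|s-w\|^2\ge(1-\theta)\big(\|s-x\|^2-\theta\|d\|^2\big).
$$

It follows that

$$
E(s,x)\le E(x,x^-)+\Delta-c_0\|d\|^2-c_0\|s-x\|^2.\tag{6}
$$

Put $k_0=\xi(f-x)+k$, so that $x^+-x=k_0+(1-\xi)(s-x)$. By Young's inequality,

$$
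\begin{aligned}
E(x^+,x)-E(s,x)&=2\langle k_0,x\rangle-2\xi\langle s-x,x\rangle+(1+b)\big(\|x^+-x\|^2-\|s-x\|^2\big)\\
&\le-2(1-\tau)\xi\|x\|^2+2\langle k,x\rangle+c_0\|s-x\|^2+C\big(\xi^2\|x\|^2+\|k\|^2\big).
\end{aligned}\tag{7}
$$

Since $\beta(1-\theta)<1-\tau$, we have $\beta E(x,x^-)\le(1-\tau-c)\|x\|^2+C\|d\|^2$. Adding (6) and (7) proves the claim for small $\xi$. ∎

**Lemma 3.** *Let $\xi_m>0$, $\xi_m\to0$ and $\sum\xi_m=\infty$. Let $\Phi\ge0$ be nondecreasing on $[0,\infty)$ and positive on $(0,\infty)$. If $Z_m\ge0$ and $Z_{m+1}\le Z_m-\xi_m\Phi(Z_m)+o(\xi_m)$, then $Z_m\to0$.*

**Proof.** Fix $\epsilon>0$. For large $m$, $Z_m\ge\epsilon$ implies $Z_{m+1}\le Z_m-\xi_m\Phi(\epsilon)/2$, and $Z_m<\epsilon$ implies $Z_{m+1}<2\epsilon$. Hence $\limsup Z_m\le2\epsilon$. ∎

The last lemma follows by induction.

**Lemma 4.** *If nonnegative numbers satisfy $e_m\le\frac14\max\{e_{m-1},e_{m-2}\}+A$ for $n+2\le m\le N$, with $A\ge0$, then $e_m\le2^{n+1-m}\max\{e_n,e_{n+1}\}+\frac43A$ for $n\le m\le N$.*

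## 3. Main Results

Write $d_m=v_m-v_{m-1}$. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$.

**Theorem 1.** *Assume (A1) and (A2), and let $\xi_m\in(0,1)$ satisfy $\xi_m\to0$ and $\sum\xi_m=\infty$. For any $v_0,v_1\in\mathcal H$, the following statements hold.*

*(a) The sequence $v_m$ converges strongly to $g^*$, and as $N\to\infty$,*

$$
\sum_{N/2\le m\le N}\big(\|d_m\|^2+\|w_m-s_m\|^2\big)=o\Big(1+\sum_{N/2\le m\le N}\xi_m\Big).\tag{8}
$$

*(b) Suppose also that $\mathcal P$ has a Lipschitz Fréchet derivative near $g^*$, and that*

$$
\frac1{\xi_{m+1}}-\frac1{\xi_m}\to\kappa\quad\text{with}\quad 0\le\kappa<\frac{1-\tau}{1-\theta}.\tag{9}
$$

*Then $\|d_m\|=o(\xi_m)$, so (H) holds. Moreover, $(w_m-s_m)/\xi_m\to\psi(g^*)-g^*$ strongly.*

Part (a) follows the established arguments of [3,18]. The new assertions are part (b) and the next theorem.

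**Theorem 2.** *Let $\lambda,\gamma,L,\theta$ satisfy (A2). Let $\xi_m\in(0,1)$ be nonincreasing, with $cm^{-p}\le\xi_m\le Cm^{-p}$. Let $\omega$ be a modulus, and assume one of the following:*

*(a) $0<p<1$, $\omega(t)/t\to\infty$ as $t\downarrow0$, and $\varepsilon_m>0$ is any given null sequence;*

*(b) $p=1$ and $\omega(t)/(t\log(1/t))\to\infty$ as $t\downarrow0$.*

*Then there are data satisfying (A1) on $\mathcal H=\mathcal D=\mathbb R^6$, initial points, and integers $N_j\to\infty$ with these properties. The mapping $\psi$ is constant, $\mathcal Q$ is the normal cone of a subspace, $\mathcal P$ is differentiable with $\|\mathcal P'(v)-\mathcal P'(v')\|\le\omega(\|v-v'\|)$, and for all $N_j/2\le m\le N_j$,*

$$
\min\{\|d_m\|,\|w_m-s_m\|\}>
\begin{cases}\varepsilon_m\sqrt{\xi_m}&\text{in case (a)},\\ m^{-1/j}\sqrt{\xi_m}&\text{in case (b)}.\end{cases}\tag{10}
$$

For these weights, (8) says that the root mean square of the steps over a block is $o(\sqrt{\xi_N})$. Case (a) shows that no rate can be attached to this $o(\cdot)$. Case (b) shows that the exponent $1/2$ is optimal for $p=1$.

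**Proof of Theorem 1.** (a) Put $R_m=R(w_m)$ and $E_m=E(v_m-g^*,v_{m-1}-g^*)$. Apply Lemma 2 with $x=v_m-g^*$, $s=s_m-g^*$, $f=\psi(v_m)-\psi(g^*)$ and $k=\xi_me$. By Lemma 1(ii), for large $m$,

$$
E_{m+1}\le(1-2\beta\xi_m)E_m-2c\big(\|d_m\|^2+R_m^2\big)+2\xi_m\langle e,v_m-g^*\rangle+C\xi_m^2 .
$$

Since $2\langle e,v_m-g^*\rangle\le\beta E_m+C$, the sequence $E_m$ is bounded. We claim that

$$
\limsup_{m\to\infty}\Big(2\langle e,v_m-g^*\rangle-\frac{c}{\xi_m}\big(\|d_m\|^2+R_m^2\big)\Big)\le0 .
$$

Otherwise the bracket exceeds a positive number along a subsequence. Along it, $d_m\to0$ and $R_m\to0$, and we may assume that $v_m,w_m,z_m,y_m$ converge weakly to a point $q$. The demiclosedness principle for the nonexpansive mapping $P_{\mathcal D}(I-\lambda\mathcal T)$ gives $q\in\mathrm{VI}(\mathcal D,\mathcal T)$. Also, $(z_m-s_m)/\lambda\in(\mathcal P+\mathcal Q)y_m$ tends to $0$ and $\mathcal P+\mathcal Q$ is maximal monotone, so $q\in\Gamma$. Thus $\langle e,q-g^*\rangle\le0$, a contradiction.

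Consequently,

$$
E_{m+1}+c\big(\|d_m\|^2+R_m^2\big)\le(1-2\beta\xi_m)E_m+o(\xi_m).\tag{11}
$$

Lemma 3 gives $E_m\to0$. Since $\|w_m-s_m\|\le3R_m$, summing (11) gives (8).

(b) Choose $\beta\in(\kappa,(1-\tau)/(1-\theta))$. Subtracting consecutive updates gives

$$
d_{m+1}=\xi_m\big(\psi(v_m)-\psi(v_{m-1})\big)+(1-\xi_m)(s_m-s_{m-1})+k_m,
$$

where $k_m=(\xi_m-\xi_{m-1})(\psi(v_{m-1})-s_{m-1})$. By (9) and part (a),

$$
k_m=-\kappa\xi_m^2e+o(\xi_m^2),\qquad \xi_m/\xi_{m+1}=1+(\kappa+o(1))\xi_m .
$$

Apply Lemma 2 with $x=d_m$, $x^-=d_{m-1}$ and $s=s_m-s_{m-1}$. Then $w=w_m-w_{m-1}$, and Lemma 1(iii) gives $\Delta\le CR_m^2E(d_m,d_{m-1})$ for large $m$. Hence $X_m=E(d_m,d_{m-1})/\xi_m^2$ satisfies

$$
X_{m+1}\le\frac{\xi_m^2}{\xi_{m+1}^2}\Big[(1-2\beta\xi_m+CR_m^2)X_m-2\kappa\langle e,d_m\rangle+o(1)\|d_m\|+C\xi_m^2\Big].
$$

Put $\beta'=\beta-\kappa>0$. Since $\|d_m\|\le C\xi_m(1+X_m)$, we obtain, for large $m$,

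$$
X_{m+1}\le(1-\beta'\xi_m+CR_m^2)X_m-2\kappa\langle e,d_m\rangle+o(\xi_m).\tag{12}
$$

We remove the inner product and the term $R_m^2$ by telescoping. First, $\pi_m=2\kappa\langle e,v_{m-1}-g^*\rangle$ tends to $0$, and $\pi_{m+1}-\pi_m=2\kappa\langle e,d_m\rangle$. Thus (12) shows that $Y_m=\max\{X_m+\pi_m,0\}$ satisfies

$$
Y_{m+1}\le(1-\beta'\xi_m+CR_m^2)Y_m+CR_m^2+o(\xi_m).
$$

It follows that

$$
\log(1+Y_{m+1})\le\log(1+Y_m)+CR_m^2-\beta'\xi_m\frac{Y_m}{1+Y_m}+o(\xi_m).
$$

Second, (11) gives $CR_m^2\le C'(E_m-E_{m+1})+o(\xi_m)$. Put $Z_m=\log(1+Y_m)+C'E_m$. Since $E_m\to0$,

$$
Z_{m+1}\le Z_m-\beta'\xi_m\big(1-\exp(-Z_m)\big)+o(\xi_m).
$$

By Lemma 3, $Z_m\to0$. Hence $X_m\to0$ and $d_m=o(\xi_m)$. The last assertion follows from the identity $w_m-s_m=\theta d_m-d_{m+1}+\xi_m(\psi(v_m)-s_m)$. ∎

We need three lemmas to prove Theorem 2. In the example, the viscosity term keeps a residual of order $\sqrt{\xi_m}$ alive in one coordinate. A rapidly varying derivative of $\mathcal P$ converts this residual into growth in a second plane. In that plane, $\mathcal T$ rotates the iterates by an angle of order $\sqrt{\xi_m}$ per step.

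Identify $\mathbb R^6$ with $\mathbb R^2\times\mathbb C^2$, with points $v=(\sigma,t,u,x)$. Write $v_m=(\sigma_m,t_m,u_m,x_m)$, and use superscripts for the coordinates of other vectors. Let $\psi\equiv(1,0,0,0)$. Let $\mathcal Q$ be the normal cone of the subspace $\{t=0,\ x=0\}$, so that its resolvent is the projection onto that subspace.

Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $[0,1]$ and $\chi=1$ on $[2,\infty)$. Put

$$
A(t)=\int_0^t(1-\chi(|r|))\,dr,\qquad B(u)=(1-\chi(|u|/2))u,
$$

$$
\Pi(\sigma,t,u,x)=\big(0,\ t,\ \chi(|u|)u+\eta A(t)^2B(u),\ x+\eta A(t)B(u)\big).
$$

**Lemma 5.** *For some $\eta\in(0,1/9]$, the smooth mapping $\Pi$ is monotone. Its first and second derivatives are bounded by a constant $\Lambda\ge1$.*

**Proof.** The bounds hold because $A,A',A''$ are bounded, $B$ has compact support, and $\chi(|u|)u=u$ for $|u|\ge2$. Let $\dot v=(\dot\sigma,\dot t,\dot u,\dot x)$.

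If $|u|\ge2$, then $\langle\Pi'(v)\dot v,\dot v\rangle\ge(1-C\eta)(\dot t^2+|\dot u|^2+|\dot x|^2)$, which is nonnegative for small $\eta$.

If $|u|<2$, then $B(u)=u$. Since $u\mapsto\chi(|u|)u$ is monotone and $|A'|\le1$,

$$
\begin{aligned}
\langle\Pi'(v)\dot v,\dot v\rangle&\ge\dot t^2+|\dot x|^2+\eta\big(A^2|\dot u|^2-4|A||\dot t||\dot u|-|A||\dot u||\dot x|-2|\dot t||\dot x|\big)\\
&\ge(1-9\eta)\dot t^2+(1-\tfrac32\eta)|\dot x|^2\ge0 .\qquad∎
\end{aligned}
$$

Let $\varrho=1/100$, and let $0<\bar a\le\min\{\varrho/20,\lambda L,\lambda/\gamma\}$ be fixed in Lemma 6. Call a pair $(U,W)$ *admissible* if:

- $U(v)=(U^{(1)}(\sigma,t),U^{(2)}(u,x))$ is $(1/\bar a)$-ism and $U(0)=0$;
- $W(v)=\sum_ia_i\ell_i\Pi(v/\ell_i)$, where $a_i>0$, $0<\ell_i\le1$, and $a:=\sum_ia_i\le\bar a/\Lambda$.

Then $\mathcal T=U/\lambda$ and $\mathcal P=W/\lambda$ satisfy (A1), with $0\in\mathcal J$. Both $U$ and $W$ are $\bar a$-Lipschitz. Each iterate therefore depends continuously on the pair with respect to the norm $\|U\|_*=\sup_v\|Uv\|/(1+\|v\|)$.

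In Tseng's step we have $y=(z^\sigma,0,y^u,0)$, where $y^u$ is $z^u$ times a number in $[0,1]$. Substituting this into $s=y-Wy+Wz$ gives

$$
s^\sigma=z^\sigma,\qquad s^t=az^t,\qquad s^u\in[1-a,1]\,z^u,\qquad |s^x|\le a(|z^x|+|z^u|).\tag{13}
$$

If the sum defining $W$ is finite and nonempty, put $\ell=\min_i\ell_i$ and $K=\eta\sum_ia_i/\ell_i$. Then

$$
s^u=z^u\quad\text{and}\quad s^x=az^x+Kz^tz^u\qquad\text{whenever }|z^t|,|z^u|\le\ell.\tag{14}
$$

Let $\bar\xi$ be given by Lemma 2 for $\tau=0$ and $\beta=1/2$. Fix $m_0\ge3$ with $\xi_{m_0-1}\le\min\{\varrho/20,\bar\xi\}$.

**Lemma 6.** *One can choose $v_0,v_1$ and $\bar a$ so that, for every admissible pair and every $m\ge m_0$,*

$$
|u_m|\ge2^{-m},\qquad |u_m-u_{m-1}|\le\varrho|u_m|,\qquad |x_m|\le\varrho|u_m|,\qquad |x_{m-1}|\le\varrho|u_{m-1}|.\tag{15}
$$

**Proof.** For $U=W=0$, we have $x_m=0$ for $m\ge2$ and $u_{m+1}=(1-\xi_m)((1+\theta)u_m-\theta u_{m-1})$. Choose $v_0,v_1$ so that this run has $u_{m_0-1}=1$ and $u_{m_0}=1-\xi_{m_0-1}$. To do so, solve the recursion backwards if $\theta>0$, and rescale $u_1$ if $\theta=0$. By continuity, (15) holds at $m_0$ for all admissible pairs once $\bar a$ is small.

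Suppose that (15) holds at $m$. Then $|w_m^u-u_m|\le\varrho|u_m|/4$ and $\|U^{(2)}(w_m^u,w_m^x)\|\le2\bar a|u_m|$. By (13),

$$
|u_{m+1}-u_m|\le(\varrho/4+4\bar a+2\xi_m)|u_m|\le0.55\varrho|u_m|,\qquad |x_{m+1}|\le2\bar a|u_m|.
$$

These inequalities give (15) at $m+1$. ∎

Put $\Xi_N=\sum_{m=1}^N\xi_m$. Note that $\Xi_N\ge N\xi_N$ and $\Xi_N\ge c\log N$.

**Lemma 7.** *For each $\delta\in(0,1/2]$ there are $c_*,C_*>0$ with the following property. Let $(U^\circ,W)$ be admissible, with $W$ a nonempty finite sum, and let the integer $N$ satisfy*

$$
N\ge C_*,\qquad \xi_N\le\ell^2,\qquad K\ge C_*\frac{\Xi_N}{N\xi_N}.\tag{16}
$$

*Then there is an admissible pair $(U,W)$ with $\|U-U^\circ\|_*\le\delta$ whose run satisfies*

$$
\min\{\|d_m\|,\|w_m-s_m\|\}\ge c_*\ell\sqrt{\xi_m}\qquad(N/2\le m\le N).
$$

**Proof.** Constants in this proof may depend on $\delta$ and the fixed parameters, but not on $U^\circ$, $W$ or $N$. Taking $C_*$ large makes both $N$ and $K$ large.

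**Step 1: Construction of $U$.** On each of the two factors, replace $U^\circ$ by

$$
\bar U=\big((U^\circ)^{-1}+2\delta\,\partial\|\cdot\|\big)^{-1}.
$$

The operator in parentheses is maximal monotone, since $\partial\|\cdot\|$ has full domain, and it is $(1/\bar a)$-strongly monotone. So $\bar U$ is everywhere defined and $(1/\bar a)$-ism. It vanishes for $\|v\|\le2\delta$. On each factor, $\bar Uv=U^\circ(v-2\delta n)$ for some $\|n\|\le1$. Hence $\|\bar Uv-U^\circ v\|\le4\delta\bar a$.

Let $\varphi=\sqrt{c_1\xi_N}$, where $c_1\in(0,1]$ is chosen in Step 2. Define

$$
V(v)=\big((\sigma-\delta)_+-\varphi(t-\varphi\sigma),\ \ t-\varphi\sigma,\ \ (i\varphi+\varphi^2)u-\varphi(x-\varphi u),\ \ x-\varphi u\big).
$$

This is the sum of the map $u\mapsto(i\varphi+\varphi^2)u$ and the gradients of $\frac12(\sigma-\delta)_+^2$, $\frac12(t-\varphi\sigma)^2$ and $\frac12|x-\varphi u|^2$. Each summand is $\frac12$-ism and two act on each factor, so $V$ is $\frac14$-ism. Put

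$$
U=(1-\delta)\bar U+bV,\qquad b=\delta\bar a/4 .
$$

Then $U$ is a convex combination of $(1/\bar a)$-ism mappings. The pair $(U,W)$ is admissible, and $\|U-U^\circ\|_*\le\delta$.

**Step 2: The run stays near $\bar v=(\delta,0,0,0)$.** For $w=(\sigma,t,u,x)$, put

$$
\Sigma=(\sigma-\delta)_+^2+(t-\varphi\sigma)^2+\varphi^2|u|^2+|x-\varphi u|^2 .
$$

Then $\|Vw\|^2\le4\Sigma$ and $\langle Vw,w-\bar v\rangle=\Sigma+\varphi\delta(t-\varphi\sigma)\ge(\Sigma-\varphi^2)/2$. Since $\bar U\bar v=0$, we also have $\langle\bar Uw,w-\bar v\rangle\ge\|\bar Uw\|^2/\bar a$. As $z=w-Uw$, these bounds give

$$
\|z-\bar v\|^2+\|z-w\|^2-\|w-\bar v\|^2=2\|Uw\|^2-2\langle Uw,w-\bar v\rangle\le\varphi^2-\tfrac b2\Sigma .
$$

Apply Lemma 2 with $\beta=1/2$, $x=v_m-\bar v$, $s=s_m-\bar v$, $f=0$ and $k=\xi_m(1-\delta,0,0,0)$. Since $\bar v\in\Gamma$ and $\nu_1<1$, Lemma 1(i) and (2) give $\Delta\le\varphi^2-\frac b2(w_m^\sigma-\delta)_+^2$. Moreover,

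$$
2\langle k,v_m-\bar v\rangle\le2\xi_m\big((w_m^\sigma-\delta)_++\|d_m\|\big).
$$

By Young's inequality, $\bar E_m=E(v_m-\bar v,v_{m-1}-\bar v)$ satisfies

$$
\bar E_{m+1}\le(1-\xi_m)\bar E_m+c_1\xi_m+C\xi_m^2\qquad(m_0\le m\le N).
$$

Thus $\bar E_m\le c_1+Z_m$, where $Z_{m_0}=C$ and $Z_{m+1}=(1-\xi_m)Z_m+C\xi_m^2$. Since $Z_m\to0$, we can fix $c_1$ and $M\ge m_0$ so that

$$
\|w_m-\bar v\|\le\varrho\delta\qquad(M\le m\le N).
$$

In this range $\bar Uw_m=0$. With $q_m=w_m^x/w_m^u$, we therefore have

$$
z_m^t=(1-b)w_m^t+b\varphi w_m^\sigma,\qquad z_m^x=(1-b)w_m^x+b\varphi w_m^u,\qquad z_m^u=\zeta_mw_m^u,\tag{17}
$$

where

$$
\zeta_m=1-ib\varphi-2b\varphi^2+b\varphi q_m .
$$

For any $\bar q\in\mathbb C$, the definition of $w_m$ and (15) give

$$
|q_m-\bar q|\le2\max\{|x_m/u_m-\bar q|,\ |x_{m-1}/u_{m-1}-\bar q|\}.\tag{18}
$$

In particular, $|q_m|\le2\varrho$. Hence $|\operatorname{Log}\zeta_m|\le\varphi$ and $0.9b\varphi\le|\arg\zeta_m|\le1.1b\varphi$.

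Below we apply Lemma 4 three times. Since $\log(1/\varphi)=O(\log N)$, a single integer $n_0=O(\log N)$ bounds the three initial transients. We may assume that $M'=M+n_0\le N/8$ and $n_0\varphi\le1$.

**Step 3: The residual and the rotation.** By (13), $|w_m^t|\le2\varrho\max\{|z_{m-1}^t|,|z_{m-2}^t|\}$. By (17), the numbers $e_m=|z_m^t-b\varphi\delta|\le1$ satisfy

$$
e_m\le2\varrho\max\{e_{m-1},e_{m-2}\}+3\varrho b\varphi\delta\qquad(M+2\le m\le N).
$$

Lemma 4 gives

$$
|z_m^t-b\varphi\delta|\le5\varrho b\varphi\delta\qquad(M'\le m\le N).\tag{19}
$$

In particular, $|z_m^t|\le\varphi\le\ell$ in this range.

Put $l_m=\operatorname{Log}(u_m/u_{m-1})$, so that $|l_m|\le2\varrho$, and put $F(l)=\operatorname{Log}(1+\theta(1-\exp(-l)))$. The function $F$ is real for small real $l$. Since $\theta<\sqrt5-2$, it satisfies $|F'(l)|\le\frac14$ and $|F(l)-\theta l|\le|l|^2$ for $|l|\le2\varrho$. For $M\le m\le N$,

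$$
l_{m+1}=F(l_m)+\operatorname{Log}\zeta_m+\log(1-\xi_m)+\log(s_m^u/z_m^u).\tag{20}
$$

The last two terms are real by (13). Therefore

$$
|\operatorname{Im}l_{m+1}-\arg\zeta_m|\le\tfrac14|\operatorname{Im}l_m| .
$$

By Lemma 4, $|\operatorname{Im}l_m|\le2b\varphi$ for $M'\le m\le N$. The same inequality then gives $|\operatorname{Im}l_{m+1}|\ge0.4b\varphi$. Also, $|\operatorname{Im}(s_m^u/w_m^u)|\ge b\varphi/2$ by (13) and (17). Consequently,

$$
\min\{\|d_m\|,\|w_m-s_m\|\}\ge c\varphi|u_m|\qquad(N/2\le m\le N).\tag{21}
$$

Since $\varphi\ge c\sqrt{\xi_m}$ in this range, it remains to show that $|u_m|\ge c\ell$.

**Step 4: Small amplitudes grow.** Fix $m\in[N/2,N]$ with $|u_m|<\ell/2$. Let $n\ge M'$ be the least integer such that $|u_k|<\ell/2$ for all $n\le k\le m$. Formula (14) applies at these indices and gives

$$
x_{k+1}/u_{k+1}=Kz_k^t+az_k^x/z_k^u .
$$

Put $\bar q=Kb\varphi\delta$. We may assume $K\ge8/(b\delta)$, so that $\bar q\ge\varphi$. By (17), $|z_k^x/z_k^u|\le2(|q_k|+\varphi)$. By (18) and (19), the numbers $\hat e_k=|x_k/u_k-\bar q|$ satisfy

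$$
\hat e_{k+1}\le4\varrho\max\{\hat e_k,\hat e_{k-1}\}+9\varrho\bar q .
$$

They are at most $(1+1/\varphi)\bar q$ by (15). Lemma 4 and (18) therefore give $|q_k-\bar q|\le26\varrho\bar q\le\bar q/2$ for $n+n_0\le k\le m$. For these $k$,

$$
\operatorname{Re}\zeta_k\ge1+\tfrac14b^2\delta K\varphi^2 .
$$

Since $|\zeta_k|\le2$, this yields $\log|\zeta_k|\ge cK\varphi^2$.

The last term of (20) vanishes for $n\le k\le m$. Hence $|l_{k+1}|\le\frac14|l_k|+\varphi+2\xi_k$. As $\varphi^2\le\xi_k$, it follows that

$$
\sum_{k=n}^{m-1}|l_k|^2\le C+C\sum_{k=n}^{m-1}\xi_k .
$$

Taking real parts in (20) gives

$$
\operatorname{Re}l_{k+1}-\theta\operatorname{Re}l_k\ge\log|\zeta_k|-2\xi_k-|l_k|^2 .
$$

We sum this inequality, using $\log|\zeta_k|\ge-\varphi$ for the first $n_0$ indices. The result is

$$
\log\frac{|u_m|}{|u_n|}\ge cK\varphi^2(m-n-n_0)_+-C-C\sum_{k=n}^{m-1}\xi_k.\tag{22}
$$

**Case I: $n>N/4$.** By minimality, $|u_{n-1}|\ge\ell/2$, and so $|u_n|\ge\ell/4$. Moreover, $\xi_k\le C\varphi^2$ for $k\ge n$, and $n_0\varphi^2\le1$. For large $K$, the right side of (22) is therefore at least $-C$. Thus $|u_m|\ge c\ell$.

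**Case II: $n\le N/4$.** By minimality and (15), $|u_n|\ge\min\{\ell/4,2^{-M'}\}\ge\ell N^{-C}$. Also $m-n-n_0\ge N/8$. Since $\log N\le C\Xi_N$, inequality (22) gives

$$
\log(|u_m|/\ell)\ge cKN\xi_N-C\Xi_N .
$$

By (16), the right side is nonnegative if $C_*$ is large. This contradicts $|u_m|<\ell/2$, so this case does not occur.

Thus $|u_m|\ge c\ell$ throughout the block, and (21) completes the proof. ∎

**Proof of Theorem 2.** We construct admissible pairs $(U_j,W_j)$ inductively, starting from $U_0=W_0=0$ and $\ell_0=1$. At stage $j$, take a tolerance $\delta_j\in(0,2^{-j}]$, restricted further below. Let $c_*,C_*$ be the constants of Lemma 7 for $\delta_j$. Put

$$
W_j(v)=W_{j-1}(v)+a_j\ell_j\Pi(v/\ell_j),\qquad a_j=2^{-j-1}\lambda\omega(\ell_j)/\Lambda,
$$

where $\ell_j<\ell_{j-1}$ is so small that $\Lambda a_j\le\bar a\delta_j$. This keeps the pair admissible and gives $\|W_j-W_{j-1}\|_*\le\delta_j$. For $W_j$ we have $K\ge\eta a_j/\ell_j$.

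In case (a), the ratio $\Xi_N/(N\xi_N)$ is bounded. Since $\omega(t)/t\to\infty$, we can choose $\ell_j$ so that the last condition in (16) holds for all $N$. We then choose $N_j\ge j$ so large that (16) holds and $\varepsilon_m<c_*\ell_j$ for $m\ge N_j/2$.

In case (b), the ratio is $O(\log N)$. Take $N_j=\lceil C_0\ell_j^{-2j}\rceil$, where $C_0\ge2$ satisfies $\xi_m\le C_0/m$. The assumption on $\omega$ gives (16) for small $\ell_j$. We may also require $\ell_j<c_*$ and $N_j\ge j$. Then $m^{-1/j}\le\ell_j^2<c_*\ell_j$ for $m\ge N_j/2$.

In both cases, Lemma 7 supplies $U_j$ with $\|U_j-U_{j-1}\|_*\le\delta_j$ such that (10) holds on the $j$-th block. These are finitely many strict inequalities. They persist for all admissible pairs whose components lie within some distance $r_j>0$ of $U_j$ and $W_j$. We require $\delta_k\le2^{-k}r_j$ for all $k>j$.

The pairs converge to an admissible pair $(U,W)$, whose run satisfies (10) for every $j$. The series of derivatives of $W$ converges uniformly. Concavity and monotonicity of $\omega$ give $\omega(\ell)\min\{1,h/\ell\}\le\omega(h)$. Hence, with $h=\|v-v'\|$,

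$$
\|W'(v)-W'(v')\|\le\sum_{j\ge1}2\Lambda a_j\min\{1,h/\ell_j\}\le\lambda\omega(h).
$$

Thus $\mathcal T=U/\lambda$ and $\mathcal P=W/\lambda$ have all the required properties. ∎

## 4. Consequences

The two theorems combine into the following criterion.

**Corollary 1.** *Fix $\lambda,\gamma,L$ and $\theta>0$ satisfying (A2).*

*(i) Let $\xi_m=(m+4)^{-p}$ with $0<p<1$, and let $\omega$ be a modulus. Then (H) holds for all initial points and all problems satisfying (A1) in which $\mathcal P'$ has modulus $\omega$ if and only if $\omega(t)=O(t)$ as $t\downarrow0$.*

*(ii) Let $\xi_m=1/(m+4)$ and $0<\alpha\le1$. Then (H) holds for all initial points and all problems satisfying (A1) with $\tau<\theta$ and $\alpha$-Hölder $\mathcal P'$ if and only if $\alpha=1$.*

**Proof.** Condition (9) holds with $\kappa=0$ in (i) and with $\kappa=1$ in (ii). So Theorem 1(b) gives sufficiency. If a modulus is not $O(t)$, then $\omega(t)/t\to\infty$ by concavity. Theorem 2(a) with $\varepsilon_m=\xi_m^{1/4}$ gives necessity in (i). Theorem 2(b) with $\omega(t)=t^\alpha$ gives necessity in (ii), because its example has $\tau=0$. ∎

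Taking $\theta=0$, $\mathcal T=0$ and $\mathcal D=\mathcal H$ gives the viscosity Tseng method of [4] with a constant step.

**Corollary 2.** *In this special case, assume (A1) and $0<\lambda<1/L$, and let $\mathcal P$ have a Lipschitz derivative near $g^*$. If $\xi_m=\rho/(m+\rho)$ with $\rho(1-\tau)>1$, then*

$$
\operatorname{dist}\big(0,(\mathcal P+\mathcal Q)y_m\big)\le\frac{\rho\,\|\psi(g^*)-g^*\|+o(1)}{\lambda m}.
$$

**Proof.** Here $(w_m-s_m)/\lambda\in(\mathcal P+\mathcal Q)y_m$. Apply Theorem 1(b) with $\kappa=1/\rho$. ∎

**Remark 2.** Some bound on $\theta$ is necessary even for linear data. Take $\mathcal H=\mathcal D=\mathbb C$, $\mathcal T=\mathcal P=\psi=0$ and $\mathcal Qv=i\epsilon v/\lambda$ with small $\epsilon>0$. The limiting recursion has one characteristic root near $\theta$. The logarithm of the modulus of the other root is

$$
\frac{(3\theta-1)\epsilon^2}{2(1-\theta)^3}+O(\epsilon^3).
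$$

By Perron's theorem [19], when the roots have distinct moduli, each is the limit of $v_{m+1}/v_m$ for some solution. Hence some runs grow geometrically if $\theta>1/3$. In particular, the value $\theta=0.9$ used in the experiment of [7] cannot be allowed for all data.

## 5. Numerical Experiment

We illustrate Theorem 1(b) with the operators of the experiment in [7]: $\mathcal H=\mathcal D=\mathbb R$, $\mathcal Tv=2v$, $\mathcal Pv=v/3$, $\mathcal Qv=3v$, $\lambda=0.4$ and $\xi_m=1/(m+4)$. We take $\theta=0.1$ and $\psi\equiv1$, so that (A2) and (9) hold. Here $s_m=\frac{47}{495}w_m$ and $g^*=0$. The theorem states that the last two columns of Table 1 tend to $0$ and $1$, respectively.

**Table 1.** Values for $v_0=5$ and $v_1=4$, rounded to four decimals.

| $m$ | $v_m$ | $\lvert d_m\rvert/\xi_m$ | $(w_m-s_m)/\xi_m$ |
|---|---|---|---|
| 2 | 0.4962 | 21.0225 | 0.7921 |
| 4 | 0.1548 | 0.1875 | 1.1036 |
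| 6 | 0.1226 | 0.1508 | 1.0958 |
| 8 | 0.1003 | 0.1202 | 1.0787 |
| 10 | 0.0849 | 0.0989 | 1.0669 |

## 6. Conclusions

Under (A1), (A2) and the usual conditions on the weights, method (1) converges strongly whether or not (H) holds. For the weights of Corollary 1, the validity of (H) for all data is decided by the smoothness of $\mathcal P$. A Lipschitz derivative gives steps of size $o(\xi_m)$, while a Hölder derivative of any smaller exponent permits steps of size $\xi_m^{1/2+o(1)}$ on infinitely many blocks.

We do not claim that the bounds in (A2) and (9) are optimal, and we have not treated step sizes that change infinitely often. For $\xi_m=1/(m+4)$, moduli between $t$ and $t\log(1/t)$ remain undecided.
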